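# Network dismantling: near-optimal inapproximability from the almost-exponential hardness of 3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can approximate the least number OPT of vertices whose removal breaks an $N$-vertex graph into components of size at most $C$. Removing any $D=N-C$ vertices achieves the ratio $D$. Assuming that randomized algorithms for 3SAT on $m$ clauses need time $2^{m^{1-o(1)}}$, we prove that this rule is essentially optimal for thresholds close to $N$. No polynomial-time algorithm achieves the ratio $D/\log^2N$ when $\log^2N\le D\le2^{(\log N)^{1/3-\varepsilon}}$. None achieves $D^{1-\varepsilon}$ when $D$ is super-polylogarithmic and at most $2^{(\log N)^{1-\varepsilon}}$. Under the same assumption, for $N^a\le C\le N-N^a$, no such algorithm always finds a solution of size $2^{\mathrm{OPT}^{1-\varepsilon}}\operatorname{polylog}N$, whereas a randomized one attains $2^{\mathrm{OPT}}\operatorname{polylog}N$. We also extend the NP-completeness theorem of Braunstein, Dall'Asta, Semerjian and Zdeborová to every efficiently computable threshold $1\le C\le N-N^a$.

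## I. Introduction

A network is a graph $G$ on $N$ vertices, and much of what it does depends on its largest connected component. An attacker who disables nodes, or a health authority that vaccinates them, wants to shrink this component and pays for every node it treats. How small can the cost be? If the cheapest choice is out of reach, how close to it can an efficient algorithm come?

A set $S$ of vertices is *$C$-dismantling* if no component of $G\setminus S$ has more than $C$ vertices. We write $\mathrm{dis}(G,C)$, or OPT, for the least size of such a set. The problem is also called *component order connectivity* or *$k$-vertex separator*. A *threshold function* is an integer function with $1\le C(N)<N$ for $N\ge2$, computable in time polynomial in $N$. Logarithms are in base 2.

Braunstein, Dall'Asta, Semerjian and Zdeborová [1] proved that deciding $\mathrm{dis}(G,C(N))\le F$ is NP-complete when $C$ is non-decreasing and eventually below $N^a$, with $a<1$. They also remarked that the problem is polynomial when $D=N-C$ is constant. Hardness for linear thresholds goes back to Bui and Jones [2], and hardness on split graphs to Drange, Dregi and van 't Hof [3]. (A split graph is one whose vertices divide into a clique and an independent set.)

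The approximability of the problem is less well understood. Lee [4] obtained a logarithmic ratio when $C$ may be exceeded by a constant factor. For the exact threshold he gave a reduction from Densest $k$-Subgraph. Together with Manurangsi's theorem [5], this excludes the ratio $2^{(\log N)^{1-\varepsilon}}$ under the Almost-Exponential Time Hypothesis. On those instances, however, the ratio is only $D^{o(1)}$ and $\mathrm{OPT}^{o(1)}$. Bonnet's recent reduction [6] gives NP-hardness of every constant ratio at $C=N/2$.

Larger gaps are known for the related problem of small set vertex expansion, under average-case conjectures. Chlamtáč, Dinitz and Makarychev [7] obtain a polynomial gap from a dense-versus-random conjecture. Anand, Lee, Li and Saranurak [8] obtain a gap exponential in the optimum, building on the planted clique results of Manurangsi, Rubinstein and Schramm [9]. Here we ask what follows from a worst-case assumption.

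## II. Main contribution

We prove lower bounds that nearly meet the upper bounds, both as a function of $D$ and as a function of OPT. They rest on the following assumption.

**Hypothesis $H(\beta)$.** No bounded-error randomized algorithm decides 3SAT on $m$ clauses in time $O(2^{m^\beta})$.

The assertion of $H(\beta)$ for all $\beta<1$ is the randomized form of the Almost-Exponential Time Hypothesis of [5]. We do not use the Exponential Time Hypothesis itself. Our first theorem needs only one exponent above $1/2$.

**Theorem 1.** *Assume $H(\beta)$ for some $\beta\in(1/2,1)$, and let $0<\gamma<2-1/\beta$. For a threshold function $C$ put*
$$D=N-C(N),\qquad \theta=\sqrt{\frac{\log D}{(\log N)^\gamma}},\qquad R=\frac{D^{1-\theta}}{(\log N)^{2-\gamma}} .$$
*If $R\ge1$ for all large $N$, then no randomized polynomial-time algorithm for $C(N)$-dismantling has approximation ratio $R$, even on connected split graphs.*

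The ratio $D$ is trivial to achieve: return the empty set if it is feasible, and any $D$ vertices otherwise. Theorem 1 shows that little more can be done.

**Corollary 2.** *Assume $H(\beta)$ for all $\beta<1$, and fix $\varepsilon\in(0,1/3)$. No randomized polynomial-time algorithm achieves*

1. *the ratio $D/\log^2N$, if $\log^2N\le D\le2^{(\log N)^{1/3-\varepsilon}}$ for all large $N$;*
2. *the ratio $D^{1-\delta}$ for a fixed $\delta\in(0,1)$, if $(\log N)^{\omega(1)}\le D\le2^{(\log N)^{1-\varepsilon}}$.*

The second theorem applies to the thresholds $C=N^a$ of [1], and also to linear thresholds.

**Theorem 3.** *(a) A randomized polynomial-time algorithm finds, for every $G$ and $C$, a $C$-dismantling set of size at most $2^{\mathrm{OPT}}(\log N)^{O(1)}$.*

*(b) Assume $H(\beta)$ for all $\beta<1$. Let $C$ be a threshold function with $N^a\le C(N)\le N-N^a$ for some $a>0$ and all large $N$. Then for no $\varepsilon>0$ can such an algorithm guarantee the size $2^{\mathrm{OPT}^{1-\varepsilon}}(\log N)^{O(1)}$, even on split graphs.*

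To our knowledge these are the first bounds of the form $D^{1-o(1)}$ or $2^{\mathrm{OPT}^{1-o(1)}}$ for dismantling under a worst-case assumption. The reduction has three stages.

1. **A random product.** From a hard clique instance $B$ we form a graph $\Gamma$ whose vertices are random subsets of $V(B)$. This is the randomized graph product of Berman and Schnitger [10]. Related constructions are used in [5, 9, 11].
2. **A local bound on cliques.** If $B$ has no large clique, then every moderately large vertex set of $\Gamma$ contains few cliques of each order. This is the new step. In [9], local sparsity comes from the randomness of $B$, while here $B$ is arbitrary.
3. **Cliques as removable weight.** We keep a sparse random sample of the cliques of $\Gamma$ and attach each to a split graph. The split graph follows [3, 4], and the use of cliques as hyperedges follows [9].

## III. The relation between dismantling and counting cliques

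We start with the last stage. In this section and the next, $D$ is a free parameter.

**Lemma 4.** *Let $j,\ell,r,T,D,C,N$ be positive integers with $r\le T$, $D\ge2$ and $2\cdot4^{\ell r}\le C+D\le N$. Put*
$$k=r+4T\big\lceil D^{(j+1)/r}\big\rceil. \tag{1}$$
*From a graph $\Gamma$ on at most $4^\ell$ vertices one can build, in randomized polynomial time, a split graph $G$ on $N$ vertices, connected if $N=C+D$. With probability at least $1-2/D-2^{-D/8}$:*

*(a) if $\Gamma$ has a $k$-clique, then $\mathrm{dis}(G,C)\le k$;*

*(b) if every set of at most $D$ vertices of $\Gamma$ contains at most $\Lambda=D^jT^r/r!$ cliques of order $r$, then $\mathrm{dis}(G,C)>D/(8\ell)$.*

*Proof.* Keep each $r$-clique of $\Gamma$ independently with probability $\pi=2D/\binom kr$. This is a probability, since $\binom kr\ge(k/r)^r\ge4D$. Moreover $\binom kr\ge(k-r)^r/r!\ge4^rD\Lambda$, so
$$\pi\Lambda\le\tfrac12 .$$

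Let $I$ be the set of kept cliques, so that $|I|\le4^{\ell r}\le(C+D)/2$. The graph $G$ has three parts:

- a clique $Q\supseteq V(\Gamma)$ on $C+D-|I|$ vertices;
- the independent set $I$, each member being joined to its own $r$ vertices in $Q$;
- $N-C-D$ isolated vertices.

(a) The number of kept cliques inside a fixed $k$-clique is binomial with mean $2D$. By Chebyshev's inequality it is at least $D$ with probability at least $1-2/D$. Removing the $k$-clique then isolates $D$ vertices of $I$ and leaves at most $C$ other vertices of $Q\cup I$.

(b) Let $F=\lfloor D/(8\ell)\rfloor$. There are at most $(4^\ell+1)^F\le2^{3D/8}$ subsets of $V(\Gamma)$ of size at most $F$. Each contains $D/2$ or more kept cliques with probability at most $(\pi\Lambda)^{\lceil D/2\rceil}\le2^{-D/2}$. So with probability at least $1-2^{-D/8}$ none does.

Now remove a set $S$ of at most $F$ vertices from $G$. The set $Q\setminus S$ is nonempty. Its component contains all of $Q\cup I$, except for $S$ and the members of $I$ that lie entirely inside $S$. Fewer than $D/8+D/2$ vertices are missing, so the component has more than $C$ vertices. ∎

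The factor $D^j$ in $\Lambda$ costs only $D^{j/r}$ in (1). We can therefore allow $\Gamma$ to contain very dense subgraphs, provided that $j$ stays bounded.

## IV. Graphs with few cliques

### A. The random product

We use the PCP theorem with nearly linear size [12]. There are a rational constant $\sigma\in(0,1)$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas with $s\le m(\log m)^{O(1)}$ clauses. It preserves satisfiability, and it sends an unsatisfiable formula to one in which at most $(1-\sigma)s$ clauses can be satisfied together. By repeating literals and clauses, we may assume that each clause has three literals and that $s\ge m$.

Let $B$ have one vertex for each occurrence of a literal. Join two occurrences if they lie in different clauses and are not contradictory. Then $B$ has $n=3s$ vertices. Its clique number $\omega(B)$ equals $s$ in the satisfiable case and is at most $(1-\sigma)s$ otherwise.

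Given an integer $\ell$, set
$$M=\Big\lfloor\Big(\frac3{1-\sigma/4}\Big)^{\ell}\Big\rfloor\le4^\ell .$$
Draw independent uniform $\ell$-subsets $X_1,\dots,X_M$ of $V(B)$. The graph $\Gamma$ has vertex set $\{1,\dots,M\}$, and distinct vertices $u,w$ are adjacent when $X_u\cup X_w$ is a clique of $B$.

**Proposition 5.** *There are positive integer constants $j$ and $c$ with the following property. Let $n\to\infty$, $\ell=o(n)$, $D\ge2$ and $cn\log D\le\ell^2$, and put $T=\lceil cn/\ell\rceil$. Then with probability $1-o(1)$:*

*(a) if $\omega(B)=s$, then $\Gamma$ has a $D$-clique;*

*(b) if $\omega(B)\le(1-\sigma)s$, then for every $r\ge1$, every set of at most $D$ vertices of $\Gamma$ contains at most $D^jT^r/r!$ cliques of order $r$.*

Note that $\ell\ge\sqrt n\to\infty$. For part (a), fix an $s$-clique of $B$. The indices $u$ with $X_u$ inside it form a clique of $\Gamma$. Their number is binomial, with mean at least
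$$M\Big(\frac{s-\ell}{n}\Big)^\ell\ge(1+\sigma/8)^\ell$$
for large $n$. Since $\log D\le\ell^2/n=o(\ell)$, Chebyshev's inequality gives (a). The rest of the section proves (b).

### B. Rich families

An *$(i,t)$-family* is a nonempty family of $i$-element sets in which every $(i-1)$-subset of a member lies in at least $t$ members. Its *support* is the union of its members, and has at least $t$ elements. The *link* of a point $u$ of the support consists of the sets $E\setminus\{u\}$, where $E$ is a member containing $u$. For $i\ge2$ the link is an $(i-1,t)$-family. We need two elementary facts, proved in Appendix B.

**Lemma 6.** *Let $0<\eta<1$ and $t\ge8i^2\eta^{-2i-1}$. Keep each point of the support of an $(i,t)$-family independently with probability $\eta$. With probability at least $1-\eta$, the members all of whose points are kept include an $(i,\eta^2t/(4i))$-family.*

**Lemma 7.** *Let $j\ge2$ and $t\ge1$. If a graph on at most $D$ vertices has no $(j,t)$-family of cliques, then it has at most $D^j(jt)^r/r!$ cliques of order $r$, for every $r\ge1$.*

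It thus suffices to exclude rich families of cliques with support of size at most $D$. We first fix the constants.

Call $Y\subseteq V(B)$ *small* if $|Y|\le(1-\sigma/2)s$. Let $h$ be the binary entropy, and for $0<\eta<1/4$ put
$$q=2^{h(\eta)}\Big(\frac{1-\sigma/2}{3}\Big)^{1-\eta}.$$
List $X_u$ in random order and take a union bound over $\lfloor\eta\ell\rfloor$ exceptional positions. For every fixed small $Y$ this gives
$$\Pr\big[\,|X_u\setminus Y|\le\eta\ell\,\big]\le q^\ell. \tag{2}$$
As $\eta\to0$, the quantity $3q^{1-2\eta}/(1-\sigma/4)$ tends to $(1-\sigma/2)/(1-\sigma/4)<1$. Fix $\eta$ so that this quantity equals $2^{-4\kappa}$ with $\kappa>0$. Then $q<1$ and
$$M\,q^{(1-2\eta)\ell}\le2^{-4\kappa\ell}. \tag{3}$$

Next set
$$j=\Big\lceil\frac6\sigma\Big\rceil+2,\qquad b=\frac{\eta\ell}{j},\qquad t_1=\frac n\ell\max\Big\{\frac1\kappa,\ \frac{8j^2}{\eta^{2j+1}}\Big\},\qquad t_{i+1}=\frac{4j\,t_i}{\eta^2}.$$
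Finally choose the constant $c$ so large that $jt_j\le cn/\ell$ and $c\ge2j/(\eta\kappa)$. Since $\log(D+1)\le2\log D$, the second condition gives
$$\frac nb\log(D+1)\le\kappa\ell. \tag{4}$$

### C. Configurations that do not occur

Most of the sets $X_u$ in a collection cannot be confined to small sets that are determined by the others. To make this precise, define a *configuration* to consist of:

- a set $U\subseteq V(B)$;
- sets $W'\subseteq W\subseteq V(\Gamma)$ with $t_1\le|W|\le D$ and $|W'|\ge(1-2\eta)|W|$;
- for each $u\in W'$, a set $P_u\subseteq W\setminus W'$ with $|P_u|\le n/b$.

For $u\in W'$ put
$$A_u=U\cap\bigcup_{w\in P_u}X_w,\qquad Y_u=\{y\in U:\ y\text{ is equal or adjacent to every vertex of }A_u\}.$$
The configuration *occurs* if, for every $u\in W'$, the set $Y_u$ is small and $|X_u\setminus Y_u|\le\eta\ell$.

**Lemma 8.** *With probability $1-o(1)$, no configuration occurs.*

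*Proof.* Fix a configuration with $|W|=v$ and condition on the sets $X_w$ with $w\notin W'$. This determines every $Y_u$, while the sets $X_u$ with $u\in W'$ remain independent and uniform. By (2), the configuration occurs with probability at most $q^{(1-2\eta)\ell v}$.

There are at most $2^nM^v2^v(D+1)^{vn/b}$ configurations with $|W|=v$. Since $v\ge t_1$, we have $n\le\kappa\ell v$. By (3) and (4), the expected number that occur is at most $2^{-v(2\kappa\ell-1)}$. The sum over $v\ge1$ tends to zero. ∎

### D. Rich families need room

Assume now that $\omega(B)\le(1-\sigma)s$ and that no configuration occurs. We show that each additional vertex in the cliques of a rich family requires $\sigma s/2$ more vertices of $B$. The greedy step below resembles the fingerprints of the container method [13].

**Lemma 9.** *Let $1\le i\le j$, and let $W$ be the support of an $(i,t_i)$-family of cliques of $\Gamma$, with $|W|\le D$. If $U\subseteq V(B)$ satisfies $|X_u\setminus U|\le(j-i)b$ for all $u\in W$, then $|U|\ge(i-1)\sigma s/2$.*

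*Proof.* The case $i=1$ is trivial. Assume the statement for some $i<j$. Let $W$ and $U$ satisfy the hypotheses for $i+1$, and suppose that $|U|<i\sigma s/2$.

Form $\Sigma\subseteq W$ by keeping each point independently with probability $\eta$. Call $u\in W$ *good* if $u\notin\Sigma$ and the link of $u$ includes an $(i,t_i)$-family whose support $W_u$ lies in $\Sigma$. The link is an $(i,t_{i+1})$-family, so by Lemma 6 each $u$ is good with probability at least $1-2\eta$. Fix $\Sigma$ so that the set $W'$ of good points has size at least $(1-2\eta)|W|$.

For $u\in W'$, build $P_u$ and $A_u$ from the empty set as follows. While some $w\in W_u$ has $|(X_w\cap U)\setminus A_u|>b$, add $w$ to $P_u$ and add $X_w\cap U$ to $A_u$. There are at most $n/b$ steps, and $P_u\subseteq\Sigma\subseteq W\setminus W'$. We have therefore built a configuration.

When the process stops, every $w\in W_u$ satisfies
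$$|X_w\setminus A_u|\le|X_w\setminus U|+b\le(j-i)b.$$
The induction hypothesis, applied to $W_u$ and $A_u$, gives $|A_u|\ge(i-1)\sigma s/2$. As $A_u\subseteq U$, it follows that $|U\setminus A_u|<\sigma s/2$. The set $Y_u\cap A_u$ is a clique of $B$, so
$$|Y_u|\le|U\setminus A_u|+\omega(B)<(1-\sigma/2)s.$$
Thus $Y_u$ is small.

Finally, $u$ is adjacent in $\Gamma$ to every point of $W_u$, and hence of $P_u$. So $X_u\cap U\subseteq Y_u$, and $|X_u\setminus Y_u|\le jb=\eta\ell$. The configuration occurs, a contradiction. ∎

Suppose that some $(j,t_j)$-family of cliques had support of size at most $D$. Lemma 9 with $U=V(B)$ would give $3s\ge(j-1)\sigma s/2$, contrary to the choice of $j$. Since $jt_j\le T$, Lemma 7 completes the proof of Proposition 5. ∎

## V. Results for dismantling

### A. Thresholds close to $N$

*Proof of Theorem 1.* Choose $\gamma'$ with $\gamma<\gamma'<2-1/\beta$, and put $\beta'=1/(2-\gamma')<\beta$. Given a large formula, construct $B$ and set
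$$L=\lceil n^{\beta'}\rceil,\qquad N=2^L,\qquad C=C(N),\qquad D=N-C.$$
Then $L\le n\le L^{2-\gamma'}$. The assumption $R\ge1$ implies $\theta<1$ and $D\to\infty$. Take
$$\ell=\big\lceil\sqrt{cn\log D}\,\big\rceil,\qquad r=\Big\lfloor\frac{L-1}{2\ell}\Big\rfloor,\qquad T=\lceil cn/\ell\rceil. \tag{5}$$

As $\log D=\theta^2L^\gamma$, we have $\ell=O(\theta L^{1-(\gamma'-\gamma)/2})=o(\theta L)$. Hence $\ell=o(n)$ and $r\theta\to\infty$. We also have $r\le T$ and $2\cdot4^{\ell r}\le N$, so Proposition 5 and Lemma 4 both apply.

For large $n$ we have $(j+1)/r\le\theta$. The number $k$ in (1) is then $O(nD^\theta/\ell)$, and
$$kR=O\Big(\frac D\ell\cdot\frac{n}{L^{2-\gamma}}\Big)=o\Big(\frac D\ell\Big).$$
In particular $k\le D$, so a $D$-clique of $\Gamma$ contains a $k$-clique.

With probability $1-o(1)$, the connected split graph $G$ of Lemma 4 has $\mathrm{dis}(G,C)\le k$ if the formula is satisfiable, and $\mathrm{dis}(G,C)>D/(8\ell)>kR$ if it is not. An algorithm with ratio $R$ separates these cases. The total time is $2^{O(L)}=O(2^{m^\beta})$, because $n\le m(\log m)^{O(1)}$ and $\beta'<\beta$. This contradicts $H(\beta)$. ∎

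*Proof of Corollary 2.* Every $\gamma\in(0,1)$ is now allowed. For the first part take $\gamma=1-3\varepsilon$. Then $\theta\log D\le1$, so $R\ge D/(2(\log N)^{2-\gamma})\ge D/\log^2N$ for large $N$. For the second part take $\gamma=1-\varepsilon/2$. Then $\theta\le(\log N)^{-\varepsilon/4}$, and $R=D^{1-o(1)}$. ∎

### B. More general thresholds

*Proof of Theorem 3(b).* We may assume $\varepsilon<1$. Put $\delta=\varepsilon/3$ and
$$L=\lceil n^{1/(1+\delta)}\rceil,\qquad d=\lfloor L^{(1-\delta)/3}\rfloor,\qquad N=2^{\lceil L/a\rceil},\qquad C=C(N).$$
This time use the parameter $D=2^d$, and define $\ell,r,T$ by (5). Both $C$ and $N-C$ are at least $2^L$, so $2\cdot4^{\ell r}\le C+D\le N$. We have
$$\ell=\Theta(L^{(2+\delta)/3}),\qquad r=\Theta(d),\qquad T=\Theta(L^{(1+2\delta)/3}).$$

Thus $D^{(j+1)/r}=O(1)$ and $k=O(T)\le D$. Since $(1+2\delta)(1-\varepsilon)<1-\delta$, we get $k^{1-\varepsilon}=o(d)$.

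By Proposition 5 and Lemma 4, the following holds with probability $1-o(1)$. In the satisfiable case the supposed algorithm returns a set of size at most $2^{k^{1-\varepsilon}}L^{O(1)}=2^{o(d)}$. In the unsatisfiable case every dismantling set has size greater than $2^d/(8\ell)=2^{d-o(d)}$. This decides 3SAT in time $2^{O(L)}$, contradicting $H(\beta)$ for $\beta>1/(1+\delta)$. ∎

Theorem 1 does not reach thresholds with $N-C=N^{\Omega(1)}$. There our bounds are nearly tight in terms of OPT, but they do not determine the best ratio as a power of $N$. It also remains open whether the hypothesis can be weakened to $H(\beta)$ for some $\beta\le1/2$.

The appendices are organized as follows. Appendix A treats the exact problem at all thresholds. Appendix B proves Lemmas 6 and 7. Appendix C gives the algorithm of Theorem 3(a).

## Appendix A: Proof of NP-completeness for all thresholds up to $N-N^a$

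We reduce from the following problem, which is NP-complete and is W[1]-hard with parameter $k$.

**Clique:** Given a graph $H$ on $n$ vertices and an integer $2\le k\le n$, does $H$ have a $k$-clique?

The proof is elementary. It joins the construction of [1], used for small thresholds, to that of [3], used for large ones.

**Theorem 10.** *Let $C$ be a threshold function and $D(N)=N-C(N)$.*

*(a) If $D(N)\ge N^a$ for some $a>0$ and all large $N$, then deciding $\mathrm{dis}(G,C(N))\le F$ is NP-complete.*

*(b) If $D$ is non-decreasing and unbounded, the problem is not in P unless FPT = W[1].*

*Proof.* Membership in NP is clear. Given $(H,k)$ and any $N\ge n^3$ with $D(N)\ge k^2$, we build an equivalent instance on $N$ vertices. Write $C=C(N)$.

Suppose first that $C<n^2$. Attach $C-1$ leaves to each vertex of the complement $\overline H$, pad with isolated vertices, and set $F=n-k$. A vertex cover of $\overline H$ is a dismantling set. Conversely, a dismantling set meets one of the two stars at the ends of each edge of $\overline H$, since together they have $2C$ vertices. The centres of the stars it meets form a vertex cover. So the answer is positive exactly when $H$ has a $k$-clique.

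Suppose now that $C\ge n^2$, and let $D_0=k+\binom k2\le k^2$. Take a clique $Q\supseteq V(H)$ on $C+D_0-|E(H)|>n$ vertices. Add one vertex for each edge of $H$, joined to its two ends. Pad with isolated vertices, and set $F=k$.

Removing a $k$-clique of $H$ leaves a largest component of size $C$. Conversely, let $S$ be dismantling with $|S|\le k$. The component of $Q\setminus S$ must miss at least $D_0$ of the $C+D_0$ vertices other than the padding. Apart from $S$, it misses only edges with both ends in $S$. So $S$ spans $\binom k2$ edges of $H$, and is a $k$-clique.

For (a), take for $N$ a sufficiently large fixed power of $n$. For (b), take the least $N\ge n^3$ with $D(N)\ge k^2$. This $N$ is at most $\max\{n^3,f(k)\}$ for a computable function $f$. ∎

*Remark.* Since $\mathrm{OPT}\le D$, exhaustive search takes time $N^{D+O(1)}$. For $D=N^{o(1)}$ the problem is therefore not NP-hard, unless NP has algorithms running in time $2^{n^\varepsilon}$ for every $\varepsilon>0$. So the range in (a) is essentially the largest possible, and Corollary 2 is unlikely to follow from an NP-hardness reduction.

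## Appendix B: Set families

For a nonempty family $\mathcal G$ of $i$-sets, let $\partial\mathcal G$ be the family of $(i-1)$-subsets of its members. Both proofs use the following observation:
$$\text{if } |\mathcal G|\ge t\,|\partial\mathcal G| \text{ with } t>0,\text{ then }\mathcal G\text{ includes an }(i,t)\text{-family}. \tag{6}$$
Indeed, while some $(i-1)$-set lies in at least one but fewer than $t$ members, delete those members. Fewer than $t|\partial\mathcal G|$ members are deleted in total, so some remain.

### 1. Proof of Lemma 6

Let $\mathcal G$ be an $(i,t)$-family. Count the pairs consisting of a member and one of its $(i-1)$-subsets. This gives $t|\partial\mathcal G|\le i|\mathcal G|$. The members containing a given point $u$ yield distinct sets of $\partial\mathcal G$ when $u$ is removed. Hence $u$ lies in at most $i|\mathcal G|/t$ members, and there are at most $i^2|\mathcal G|^2/t$ ordered pairs of intersecting members.

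Let $Z$ be the number of members all of whose points are kept. It has mean $\eta^i|\mathcal G|$ and variance at most $i^2|\mathcal G|^2/t$. Therefore
$$\Pr\big[Z<\eta^i|\mathcal G|/2\big]\le\frac{4i^2}{t\eta^{2i}}\le\frac\eta2 .$$
By Markov's inequality, with probability at least $1-\eta/2$ at most $2\eta^{i-2}|\partial\mathcal G|$ sets of $\partial\mathcal G$ are entirely kept.

When both estimates hold, the family $\mathcal G'$ of kept members satisfies
$$\frac{|\mathcal G'|}{|\partial\mathcal G'|}\ge\frac{\eta^2|\mathcal G|}{4|\partial\mathcal G|}\ge\frac{\eta^2t}{4i},$$
and (6) applies. ∎

### 2. Proof of Lemma 7

Let $n_i$ be the number of $i$-cliques. Take $i\ge j$ and an $(i-j)$-clique $Q$, which is empty if $i=j$. By (6), the common neighbourhood of $Q$ has at most $t$ times as many $j$-cliques as $(j-1)$-cliques. Summing over $Q$ gives
$$\binom ij n_i\le t\binom{i-1}{j-1}n_{i-1}.$$
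Equivalently, $i!\,n_i\le jt\,(i-1)!\,n_{i-1}$. For $i<j$ we have $i!\,n_i\le D^j$, and the claim follows by induction. ∎

## Appendix C: The algorithm

We prove Theorem 3(a) by combining two known tools with a sampling step in the manner of Feige and Mahdian [14].

- **Approximate thresholds** ([4], Theorem 1.1 and its proof). Given $G$, $C$ and $\delta\in(0,1)$, a randomized polynomial-time algorithm leaves components of size at most $(1+\delta)C$. With high probability it removes $O(\delta^{-1}\log N)\cdot\mathrm{dis}(G,C)$ vertices.
- **Important separators** [15]. Let $J$ be a vertex set and $v\notin J$. A separator is a set disjoint from $J\cup\{v\}$ that meets every path from $v$ to $J$. In time $4^pN^{O(1)}$ one can list at most $4^p$ separators of size at most $p$, with the following property. For every separator $S_0$ of size at most $p$, some listed $S'$ is such that the component of $v$ in $G\setminus S'$ contains its component in $G\setminus S_0$.

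Put $L=\lceil\log N\rceil$ and $\delta=1/(100L^2)$, and let $S$ be an optimal solution. We may assume $|S|\le L$, since otherwise every solution has size at most $N\le2^{\mathrm{OPT}}$.

Apply the first tool. At most $L$ components still exceed $C$, because each of them meets $S$. Let $H$ be one of them, so that $C<|H|\le(1+\delta)C$. We run both procedures below on $H$, repeat them $N$ times, and keep the smallest feasible output, with $V(H)$ as a default. Let $K$ be the vertex set of a largest component of $H\setminus S$.

**If $|K|\le C/(1+\delta)$,** the first tool with threshold $\lfloor C/(1+\delta)\rfloor$ dismantles $H$ at cost $O(L^4)$.

**Otherwise $|K|\ge(1-2\delta)|H|$.** Draw a set $J$ of $4L^2$ independent uniform vertices of $H$. With probability at least $0.9$ we have $J\subseteq K$. There are at most $2^{2L^2}$ sets $S'$ of size at most $L$. So, except with probability $2^{-2L^2}$, the set $J$ meets every component of every $H\setminus S'$ that has more than $|H|/2$ vertices. Assume that both events hold.

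The *candidates* are the single vertices of $H$, together with the separators listed in $H$ for all $v\notin J$, with $p=L$. The *shadow* of a candidate $S'$ consists of $S'$ and the components of $H\setminus S'$ that miss $J$. Choose candidates greedily, each time covering as many new vertices as possible by a shadow, until at most $C$ vertices are uncovered. Remove all the chosen candidates.

A remaining component that meets a chosen shadow has at most $|H|/2\le C$ vertices. Any other remaining component is uncovered. So the output is feasible.

To bound its size, group the components of $H\setminus S$ other than $K$ by their neighbourhood $S_0\subseteq S$. There are at most $2^{|S|}$ groups. For each group, pick a vertex $v$ in one of its components, and take the listed separator $S'$ corresponding to $v$ and $S_0$. The shadow of $S'$ contains the component of $v$ and its neighbourhood $S_0$. Every path from $J$ to the group passes through $S_0$, so this shadow contains the whole group.

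Thus $2^{|S|}+|S|$ shadows cover $H\setminus K$, and $|K|\le C$. Each greedy step reduces the excess of the number of uncovered vertices over $|K|$ by a fraction at least $1/(2^{|S|}+|S|)$. The procedure stops after $O(2^{|S|}L)$ steps, each removing at most $L$ vertices. Summing over the components $H$ and adding the first stage gives the bound $2^{\mathrm{OPT}}L^{O(1)}$. ∎
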